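# Periodic step sizes beyond order 1/m for the augmented Lagrangian based parallel splitting method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Yuan and Zhang solve linearly constrained convex programs with $m$ separable blocks by a parallel augmented Lagrangian step followed by a convex combination step. The step sizes guaranteed so far for this iteration are of order $1/m$. Assuming full column rank coefficient matrices and a saddle point, we prove that the same iteration converges with explicit periodic step sizes whose mean is $\Omega(m^{-\sigma}(\log m)^{\sigma-1})$, where $\sigma=\log 2/\log(1+\sqrt2)\approx0.786$. After $K$ iterations covering at least one period, the ergodic error is $O(m^{\sigma}(\log m)^{2-\sigma}/K)$. The original rule and all universally convergent constant steps have worst-case error $\Omega(m/K)$ for $K\ge m$. This gain is asymptotic in $m$. For every $m\ge2$ we also find the exact range of constant steps, and show that the best mean periodic step for quadratic programs without set constraints has order $m^{-1/2}$.

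## 1. Introduction

The problem studied here is

$$\min\Big\{\theta(x):=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ Ax:=\sum_{i=1}^mA_ix_i=b,\ \ x\in\mathcal X:=\mathcal X_1\times\dots\times\mathcal X_m\Big\},\tag{1.1}$$

with $m\ge2$. Each $\theta_i:\mathbb R^{n_i}\to\mathbb R$ is convex, each $\mathcal X_i$ is nonempty, closed and convex, and each $A_i\in\mathbb R^{l\times n_i}$ has full column rank. We assume that the Lagrangian has a saddle point. These assumptions are in force throughout.

Fix a symmetric positive definite matrix $H$ and write $u=(x,\lambda)$. The method of Han, Yuan and Zhang [5] first computes, in parallel for $i=1,\dots,m$,

$$\tilde x_i^k=\arg\min_{x_i\in\mathcal X_i}\Big\{\theta_i(x_i)-(\lambda^k)^TA_ix_i+\tfrac12\Big\|A_ix_i+\sum_{j\ne i}A_jx_j^k-b\Big\|_H^2\Big\}.\tag{1.2}$$

It then sets

$$\tilde\lambda^k=\lambda^k-H(A\tilde x^k-b),\qquad u^{k+1}=u^k-\alpha_k(u^k-\tilde u^k).\tag{1.3}$$

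The main theorem of [5] gives convergence when $\alpha_k$ is $\gamma\in(0,2)$ times a computable ratio that is at least $1/(3m+1)$. He, Hou and Yuan [6] showed that $\alpha_k\equiv1$ can diverge. They raised the guaranteed ratio to $1-\sqrt{m/(m+1)}$, allowed constant steps below twice this number, and proved $O(1/K)$ rates. To our knowledge these are the best step size guarantees for (1.2)–(1.3) under the assumptions above. They are all of order $1/m$, and the corresponding error bounds are of order $m/K$.

Other work responds to the small step by changing the iteration. Deng, Lai, Peng and Yin [3] add proximal terms that grow with $m$. He, Ma, Xu and Yuan [7] change the subproblems and use a rank-two correction. We claim no comparison with these different methods.

In this paper we keep (1.2)–(1.3) and change only the numbers $\alpha_k$. Put

$$\rho=1+\sqrt2,\qquad \sigma=\log_\rho2\approx0.786,\qquad\hat\alpha=1-\sqrt{1-1/m}.$$

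- The main result, Theorem 4.1, gives convergence for a periodic schedule depending only on $m$, with mean step $\Omega(m^{-\sigma}(\log m)^{\sigma-1})$. After the first period the ergodic error is $O(m^\sigma(\log m)^{2-\sigma}/K)$. No smoothness or strong convexity is needed.
- A constant step $\alpha$ converges on all problems (1.1) if and only if $0<\alpha<2\hat\alpha$ (Theorem 5.1). These steps, and the rule of [5], have worst-case error $\Omega(m/K)$ for $K\ge m$ (Proposition 5.1).
- A periodic schedule that converges on all problems has mean at most $2/\sqrt m$. This order is attained when the $\theta_i$ are quadratic and $\mathcal X_i=\mathbb R^{n_i}$ (Theorem 5.2).

Our schedule is a damped form of the silver step sizes of Altschuler and Parrilo [1] for gradient descent. The recursion in Lemma 4.3 adapts their gluing argument and the concatenation argument of Zhang and Jiang [14]; see also [4]. Silver steps have been extended to proximal gradient descent [2] and to the relaxed proximal point algorithm [11]. Viewing a splitting method as a gradient method on an envelope function is an idea we take from [9].

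These results do not apply to (1.2)–(1.3), which we find to be a gradient method with respect to an *indefinite* bilinear form. The work in Section 4 consists in controlling the negative part of that form and combining the result with the Lyapunov function of [5].

Section 2 fixes notation and derives the basic inequalities. The step sizes are defined in Section 3 and analyzed in Section 4. Section 5 treats other step size rules, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Some notation

For $y=(y_1,\dots,y_m)\in(\mathbb R^l)^m$ let $Sy=\sum_iy_i$, so that $\|Sy\|^2\le m\|y\|^2$. For $v=(y,\eta)$ with $\eta\in\mathbb R^l$, and for $\kappa\ge0$, define

$$N(v)=\|Sy\|^2+\|\eta\|^2,\qquad V_\kappa(v)=\|y\|^2+\kappa\|Sy\|^2+\|\eta\|^2,\qquad V=V_1.$$

Let $\langle\cdot,\cdot\rangle_\kappa$ be the inner product associated with $V_\kappa$. We also use the symmetric form

$$[v,v']=\langle Sy,Sy'\rangle+\langle\eta,\eta'\rangle-\langle y,y'\rangle,\qquad [v]^2:=[v,v]=N(v)-\|y\|^2 .$$

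The number $[v]^2$ may be negative.

### 2.2. Variational characterization

A pair $u^*=(x^*,\lambda^*)$ is a saddle point exactly when $x^*\in\mathcal X$, $Ax^*=b$ and

$$F(x):=\theta(x)-\theta(x^*)-(\lambda^*)^T(Ax-b)\ge0\qquad\forall x\in\mathcal X.\tag{2.1}$$

The optimality conditions of (1.2) give, for all $x\in\mathcal X$,

$$\theta(x)-\theta(\tilde x^k)\ge\sum_i\big(\lambda^k-H(Ax^k-b)+HA_i(x_i^k-\tilde x_i^k)\big)^TA_i(x_i-\tilde x_i^k).\tag{2.2}$$

Fix a saddle point $u^*$ and represent $u$ by $v=(y,\eta)$, where

$$y_i=H^{1/2}A_i(x_i-x_i^*),\qquad\eta=H^{-1/2}(\lambda-\lambda^*).$$

This map is injective by the rank assumption. Let $v^k,\tilde v^k$ represent $u^k,\tilde u^k$, and put

$$g^k=v^k-\tilde v^k=(d^k,r^k),\qquad s^k=Sy^k,\qquad\pi_i^k=\eta^k-s^k+d_i^k,\qquad F_k=F(\tilde x^k).$$

Then

$$v^{k+1}=v^k-\alpha_kg^k,\qquad r^k=S\tilde y^k=H^{1/2}(A\tilde x^k-b),\qquad Sd^k=s^k-r^k.$$

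The quantities $g^k$ and $s^k$ do not depend on $u^*$. We allow an extra index $*$, for which $v,\tilde v,g,s,\pi$ and $F$ are all zero. We write $V^0=V(v^0)$, that is,

$$V^0=\sum_i\|A_i(x_i^0-x_i^*)\|_H^2+\|Ax^0-b\|_H^2+\|\lambda^0-\lambda^*\|_{H^{-1}}^2 .$$

This is the initial value of the Lyapunov function of [5].

**Lemma 2.1.** *For all $h,k\in\{0,1,\dots\}\cup\{*\}$,*

$$F_h-F_k\ge\langle\pi^k,\tilde y^h-\tilde y^k\rangle.\tag{2.3}$$

*Moreover,*

$$\langle v^k,g^k\rangle_\kappa\ge F_k+\|d^k\|^2+\|s^k\|^2-(1-\kappa)\langle s^k,Sd^k\rangle.\tag{2.4}$$

*Proof.* For $k=*$, (2.3) is (2.1). Otherwise take $x=\tilde x^h$ in (2.2), with $\tilde x^*:=x^*$, and subtract $(\lambda^*)^TA(x-\tilde x^k)$ from both sides.

With $h=*$, (2.3) reads $F_k\le\langle\eta^k-s^k,r^k\rangle+\langle d^k,y^k-d^k\rangle$. Hence

$$\langle y^k,d^k\rangle+\langle\eta^k,r^k\rangle\ge F_k+\|d^k\|^2+\langle s^k,s^k-Sd^k\rangle.$$

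Adding $\kappa\langle s^k,Sd^k\rangle$ gives (2.4). □

For $\kappa=1$ and $\alpha_k\ge0$ we obtain, as in [5, 6],

$$V(v^{k+1})\le V(v^k)-2\alpha_k\big(F_k+\|d^k\|^2+\|s^k\|^2\big)+\alpha_k^2V(g^k).\tag{2.5}$$

**Lemma 2.2.** *Fix $\kappa\ge0$. Suppose that $g^k\to0$ and that $V_\kappa(v^k)$ converges for every choice of $u^*$. Then $u^k$ converges to a saddle point.*

*Proof.* The sequence $u^k$ is bounded, so it has a cluster point $\bar u$. We have $u^k-\tilde u^k\to0$ and $A\tilde x^k\to b$. Hence $\bar x\in\mathcal X$ and $A\bar x=b$, and passing to the limit in (2.2) shows that $\bar u$ is a saddle point. For $u^*=\bar u$, the limit of $V_\kappa(v^k)$ must be zero. □

## 3. The new step sizes

**Algorithm 3.1** (Parallel splitting with periodic step sizes).

**Step 0.** Let $J$ be the least positive integer with $25J\rho^J\ge m$. Set

$$\mu=1+\sqrt{2-1/J},\qquad T=\frac1{250J},\qquad\tau=\frac T{\mu^J},\qquad T_j=\tau\mu^j\quad(0\le j\le J).$$

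Choose $u^0\in\mathcal X\times\mathbb R^l$ and set $k=0$.

**Step 1.** Compute $\tilde x^k$ from (1.2).

**Step 2.** Let $\nu_k$ be the largest $j\le J$ such that $2^j$ divides $k+1$, and put

$$\alpha_k=\begin{cases}\tau+(\mu-2)T_{\nu_k},&\nu_k<J,\\ \tau,&\nu_k=J.\end{cases}$$

**Step 3.** Compute $u^{k+1}$ from (1.3), increase $k$ by one, and return to Step 1.

*Remark 3.1.* The schedule has period $2^J$, and an iteration costs no more than in [5]. Taking $\mu=\rho$ would give the silver pattern. The slack created by $\mu<\rho$ is what Lemma 4.3 uses.

*Remark 3.2.* The constants are chosen to keep the proof short. With these values the mean step overtakes the best constant step only for $m$ beyond $10^7$, so Algorithm 3.1 establishes an order of growth and is not a practical tuning. The improvement in Theorem 5.1 holds for every $m\ge2$.

A *segment of level* $j\le J$ is an index set $I=\{p,\dots,q\}$ with $2^j$ elements, where $2^j$ divides $p$. Its weights are $a_k=\alpha_k$ for $p\le k<q$ and $a_q=\tau$. A segment of level $J$ is a *period*. In a period, $a_k=\alpha_k$ for all $k$.

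**Lemma 3.1.** *We have $2\le\mu<\rho$, $\tau\le1/(8m)$ and $\tau\le\alpha_k\le\min\{T,\sqrt2\,T_{\nu_k}\}$. The weights of a segment of level $j$ sum to $T_j$. Also $J\le\log_\rho(2m)$, and the mean step satisfies*

$$\bar\alpha:=\frac T{2^J}\ge\frac{J^{\sigma-1}}{250\,(2m)^\sigma}.\tag{3.1}$$

*Proof.* Since $\mu\ge\rho-1/(\rho J)$, Bernoulli's inequality gives $\mu^J\ge(1-\rho^{-2})\rho^J\ge0.8\rho^J$. Thus $1/\tau\ge200J\rho^J\ge8m$.

A segment of level $j+1$ consists of two segments of level $j$. The last index $c$ of the first half has $\nu_c=j$, so its weight increases by $(\mu-2)T_j$. By induction the total weight is $2T_j+(\mu-2)T_j=T_{j+1}$. The bounds on $\alpha_k$ follow from this and $\mu-1\le\sqrt2$.

Finally, $J\rho^J\le2m$. This is clear for $J=1$. For $J\ge2$, minimality gives $J\rho^J\le2\rho(J-1)\rho^{J-1}<2\rho m/25$. Hence $J\le\log_\rho(2m)$ and $2^J=(\rho^J)^\sigma\le(2m/J)^\sigma$. □

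## 4. Convergence analysis

In this section the iterates are those of Algorithm 3.1. The right side of (2.5) can exceed $V(v^k)$, so we bound the sum of the terms $\alpha_k^2V(g^k)$ directly. The argument has three stages.

1. Show that $g^k$ behaves like a gradient for the form $[\cdot,\cdot]$, up to an error involving only primal displacements (Lemma 4.1).
2. Combine these inequalities over segments, level by level (Lemmas 4.2 and 4.3).
3. Bound $\sum\alpha_k^2V(g^k)$ over one period by a telescoping term (Lemma 4.4), and sum over periods (Theorem 4.1).

Define

$$\Psi_k=\langle\eta^k-s^k,r^k\rangle-F_k-\tfrac12\|d^k\|^2+\tfrac12\|s^k\|^2,\qquad\Phi_k=\Psi_k-\tfrac\tau2[g^k]^2,$$

$$w^k=v^k-\tau g^k,\qquad\hat y^k=y^k-\tau d^k,\qquad Q_{hk}=\Phi_h-\Phi_k-[g^k,w^h-w^k].$$

Note that $\hat y^k$ is the first component of $w^k$, and that $\Phi_*=0$ and $w^*=0$.

**Lemma 4.1.** *For all $h,k\in\{0,1,\dots\}\cup\{*\}$,*

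$$Q_{hk}\ge\tfrac18\|d^h-d^k\|^2-2\|\hat y^h-\hat y^k\|^2.\tag{4.1}$$

*Proof.* Let $\Delta$ denote the value at $h$ minus the value at $k$. Since $Sd^k=s^k-r^k$,

$$[g^k,\Delta v]=\langle s^k,\Delta s\rangle+\langle r^k,\Delta\eta-\Delta s\rangle-\langle d^k,\Delta y\rangle.$$

By (2.3) with the indices exchanged,

$$B:=F_k-F_h+\langle\eta^h-s^h,\Delta r\rangle+\langle d^h,\Delta y-\Delta d\rangle\ge0.$$

Substituting the definition of $\Psi$ gives

$$\Psi_h-\Psi_k-[g^k,\Delta v]=B+\tfrac12\|\Delta d\|^2-\langle\Delta d,\Delta y\rangle+\tfrac12\|\Delta s\|^2.$$

The left side equals $Q_{hk}+\frac\tau2[\Delta g]^2$. Using $\Delta y=\Delta\hat y+\tau\Delta d$, we get

$$Q_{hk}\ge\tfrac{1-\tau}2\|\Delta d\|^2-\langle\Delta d,\Delta\hat y\rangle+\tfrac12\|\Delta s\|^2-\tfrac\tau2N(\Delta g).$$

Now

$$N(\Delta g)=\|S\Delta d\|^2+\|\Delta s-S\Delta d\|^2\le2\|\Delta s\|^2+3m\|\Delta d\|^2,$$

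and $\tau\le1/(8m)$. Therefore $Q_{hk}\ge\frac14\|\Delta d\|^2-\langle\Delta d,\Delta\hat y\rangle$, and Young's inequality gives (4.1). □

For a segment $I=\{p,\dots,q\}$ of level $j$, set

$$D(I)=\sum_{k\in I}a_k\|d^k\|^2,$$

$$R(I)=\sum_{k\in I}a_k(\Phi_k-\Phi_q)-\tfrac12\sum_{k\in I}a_k(a_k-2\tau)[g^k]^2-\tfrac12T_j^2[g^q]^2 .$$

Both vanish in the sense needed below at level $0$: there $R(I)=0$, and $D(I)$ enters only with the coefficient $j=0$.

**Lemma 4.2.** *Let $I=\{p,\dots,q\}$ have level $j$. For every index $h$, including $*$,*

$$R(I)+\sum_{k\in I}a_kQ_{hk}=T_j(\Phi_h-\Phi_q)-\tfrac12T_j^2[g^q]^2+\tfrac12[v^p-w^h]^2-\tfrac12[w^q-w^h]^2.\tag{4.2}$$

*For $h,k\in I$,*

$$\|\hat y^h-\hat y^k\|^2\le T_jD(I),\qquad\|y^p-\hat y^k\|^2\le T_jD(I).\tag{4.3}$$

*Proof.* We have

$$a_k[g^k,w^k-w^h]=\tfrac12[v^k-w^h]^2-\tfrac12[v^k-a_kg^k-w^h]^2+\tfrac12a_k(a_k-2\tau)[g^k]^2.$$

The point $v^k-a_kg^k$ is $v^{k+1}$ for $k<q$ and $w^q$ for $k=q$. Summing over $I$ gives (4.2).

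Each difference in (4.3) has the form $\sum_{t\in I}c_td^t$ with $|c_t|\le a_t$. The Cauchy–Schwarz inequality gives the bounds. □

For a segment of level $j$, put

$$\hat R(I)=R(I)+5jT_j^2D(I).$$

**Lemma 4.3.** *Every segment satisfies $\hat R(I)\ge0$. If $I$ has level $j+1$ and its halves $I'$ and $I''$ end at $c$ and $q$, then*

$$T_j^2N(g^c)\le2T_j^2N(g^q)+2T_jD(I'')+4J\big(\hat R(I)-\hat R(I')-\hat R(I'')\big),\tag{4.4}$$

$$T_j\|d^q\|^2\le2D(I'')+16\hat R(I).\tag{4.5}$$

*Proof.* We use induction on the level, starting from $\hat R=0$ at level $0$. In this proof all sums run over $k\in I''$, with the weights of $I''$. Put

$$\beta=\mu-2,\quad\xi=T_jg^c,\quad\zeta=T_jg^q,\quad z=\sum a_kg^k=v^{c+1}-w^q,\quad\delta=T_j(\Phi_c-\Phi_q).$$

Since $\alpha_c=\tau+\beta T_j$, we have $w^c-v^{c+1}=\beta\xi$ and $w^c-w^q=z+\beta\xi$. The definition of $R$ gives

$$R(I)-R(I')-R(I'')=(1+\beta)\delta+\tfrac12(1-\beta^2)[\xi]^2-\tfrac12(\mu^2-1)[\zeta]^2.$$

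Apply (4.2) to $I''$ with $h=c$ and with $h=q$, and write out $Q_{qc}$:

$$\begin{aligned}
U_1&:=R(I'')+\sum a_kQ_{ck}=\delta-\tfrac12[\zeta]^2-\tfrac12[z]^2-\beta[\xi,z],\\
U_2&:=R(I'')+\sum a_kQ_{qk}=\tfrac12[z]^2-\tfrac12[\zeta]^2,\\
U_3&:=T_jQ_{qc}=-\delta+[\xi,z]+\beta[\xi]^2.
\end{aligned}$$

The choice of $\mu$ means that $1-2\beta-\beta^2=1/J$. Comparing the coefficients of $\delta$, $[\xi]^2$, $[\zeta]^2$, $[z]^2$ and $[\xi,z]$ verifies the identity

$$R(I)-R(I')-R(I'')=\mu U_1+(\mu^2-\mu-1)U_2+U_3+\tfrac1{2J}[\xi-z]^2.\tag{4.6}$$

For $h,k\in I$ let $P_{hk}=Q_{hk}+2T_{j+1}D(I)$. By (4.1) and (4.3),

$$P_{hk}\ge\tfrac18\|d^h-d^k\|^2.$$

Solve (4.6) for $R(I)$. The term $R(I'')$ then has total coefficient $\mu^2$, and the terms $Q_{hk}$ have total coefficient $\mu T_{j+1}$.

Replacing each $Q$ by $P$ adds $2\mu T_{j+1}^2D(I)\le5T_{j+1}^2D(I)$. Replacing $R(I')$ and $R(I'')$ by $\hat R(I')$ and $\hat R(I'')$ adds at most $5jT_{j+1}^2D(I)$, because $D(I')+D(I'')\le D(I)$. Dropping $T_jP_{qc}\ge0$, we obtain

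$$\hat R(I)\ge\hat R(I')+\mu^2\hat R(I'')+\mu\sum a_kP_{ck}+(\mu^2-\mu-1)\sum a_kP_{qk}+\tfrac1{2J}[\xi-z]^2.$$

The first component of $\xi-z$ is $\sum a_k(d^c-d^k)$, whose squared norm is at most $8T_j\sum a_kP_{ck}$. Since $4T_j/J\le\mu$, the negative part of the last term is absorbed by $\mu\sum a_kP_{ck}$.

Let $U=\hat R(I'')+\sum a_kP_{qk}$, which is nonnegative by induction. As $\mu^2\ge2$ and $\mu^2-\mu-1\ge1$,

$$\hat R(I)-\hat R(I')-\hat R(I'')\ge U+\tfrac1{2J}N(\xi-z).\tag{4.7}$$

In particular $\hat R(I)\ge U\ge0$, which completes the induction.

The first component of $z$ has squared norm at most $T_jD(I'')$. Therefore

$$U\ge U_2\ge\tfrac12\big(N(z)-T_jD(I'')-N(\zeta)\big).$$

It follows that

$$N(\xi)\le2N(z)+2N(\xi-z)\le2N(\zeta)+2T_jD(I'')+4U+2N(\xi-z).$$

Together with (4.7), this is (4.4). Finally,

$$T_j\|d^q\|^2\le2D(I'')+2\sum a_k\|d^q-d^k\|^2\le2D(I'')+16U,$$

which gives (4.5). □

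**Lemma 4.4.** *Let $I=\{p,\dots,q\}$ be a period. Put $\Phi_{-1}=0$, and let $\chi=1$ if $p=0$ and $\chi=0$ otherwise. Then*

$$\sum_{k\in I}\alpha_k^2V(g^k)\le\tfrac{24}{125}(\Phi_{p-1}-\Phi_q)+D(I)+48J\chi V^0.\tag{4.8}$$

*Proof.* Write $D$, $R$, $\hat R$ for the values at $I$, and let $Y=\sum_{k\in I}T_{\nu_k}^2N(g^k)$. Sum (4.4) over all subsegments of $I$ of positive level. The four kinds of terms behave as follows.

- Each $k\ne q$ occurs once as the index $c$, with $j=\nu_k$. The left sides thus sum to $Y-T^2N(g^q)$.
- Each $k$ is the last index of one segment at each level $1,\dots,\nu_k$. Since $\sum_{j<\nu}T_j^2\le T_\nu^2/3$, the first terms on the right sum to at most $\frac23Y$.
- Segments of one level are disjoint, and $\sum_{j<J}T_j\le T$. The second terms thus sum to at most $2TD$.
- The last terms telescope to $4J\hat R$.

Hence $Y\le3T^2N(g^q)+6TD+12J\hat R$. Lemma 3.1 gives $\alpha_k^2\le2T_{\nu_k}^2$ and $\sum_{k\in I}\alpha_k^2\|d^k\|^2\le TD$. So

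$$\sum_{k\in I}\alpha_k^2V(g^k)\le24J\big(\hat R+T^2N(g^q)\big)+13TD.\tag{4.9}$$

By (4.5), $T^2\|d^q\|^2\le\mu T(2D+16\hat R)\le5TD+\hat R$. Consequently

$$\tfrac12\big(\hat R+T^2N(g^q)\big)\le R+\tfrac12T^2[g^q]^2+\tfrac52TD+5JT^2D.\tag{4.10}$$

We now bound $R+\frac12T^2[g^q]^2$ using (4.2). If $p>0$, take $h=p-1$. Since $\alpha_{p-1}=\tau$, we have $w^{p-1}=v^p$. Then (4.1) and (4.3) give

$$R+\tfrac12T^2[g^q]^2\le T(\Phi_{p-1}-\Phi_q)+\tfrac12TD+2T^2D.$$

If $p=0$, take $h=*$. By (4.3), $\|\hat y^k\|^2\le2\|y^0\|^2+2TD$ for $k\in I$. Therefore

$$\tfrac12[v^0]^2-\tfrac12[w^q]^2\le\tfrac12V^0+TD,\qquad-\sum_{k\in I}\alpha_kQ_{*k}\le4TV^0+4T^2D.$$

In both cases,

$$R+\tfrac12T^2[g^q]^2\le T(\Phi_{p-1}-\Phi_q)+TD+4T^2D+\chi V^0.$$

Since $(5J+4)T\le\frac12$, (4.10) becomes

$$\tfrac12\big(\hat R+T^2N(g^q)\big)\le T(\Phi_{p-1}-\Phi_q)+4TD+\chi V^0.$$

Insert this in (4.9), and use $48JT=24/125$ and $(192J+13)T\le1$. □

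We can now prove the main result. Let

$$\Gamma_K=\sum_{k<K}\alpha_k,\qquad\bar x^K=\frac1{\Gamma_K}\sum_{k<K}\alpha_k\tilde x^k\in\mathcal X.$$

**Theorem 4.1.** *Under the assumptions of Section 1, the sequence $\{u^k\}$ of Algorithm 3.1 converges to a saddle point. For every saddle point $u^*$ and every $K\ge1$,*

$$0\le F(\bar x^K)\le\frac{49JV^0}{\Gamma_K},\qquad\|A\bar x^K-b\|_H\le\frac{11\sqrt{JV^0}}{\Gamma_K},$$

$$\min_{k<K}\Big\{\sum_i\|A_i(x_i^k-\tilde x_i^k)\|_H^2+\|Ax^k-b\|_H^2\Big\}\le\frac{49JV^0}{\Gamma_K}.$$

*If $K\ge2^J$, then*

$$\frac J{\Gamma_K}\le\frac{500\,(2m)^\sigma\big(\log_\rho(2m)\big)^{2-\sigma}}K.$$

*Proof.* Let $E_K=\sum_{k<K}\alpha_k^2V(g^k)$ and $D_K=\sum_{k<K}\alpha_k\|d^k\|^2$. Summing (2.5) gives, for every $K$,

$$V(v^K)+2\sum_{k<K}\alpha_k\big(F_k+\|d^k\|^2+\|s^k\|^2\big)\le V^0+E_K.\tag{4.11}$$

Let $K$ be a positive multiple of $2^J$. Then $\hat y^{K-1}=y^K$, and (4.1) gives

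$$\Phi_{K-1}=Q_{K-1,*}\ge-2\|y^K\|^2\ge-2V(v^K).$$

Summing (4.8) over periods and then using (4.11), we find

$$E_K\le\tfrac12V(v^K)+D_K+48JV^0\le\tfrac12(V^0+E_K)+48JV^0.$$

Thus $E_K\le(96J+1)V^0$. Since $E_K$ is nondecreasing, this bound holds for all $K$.

As $\alpha_k\ge\tau$, it follows that $g^k\to0$. By (2.5), the increases of $V(v^k)$ are summable, so $V(v^k)$ converges for every $u^*$. Lemma 2.2 gives convergence of $u^k$.

The right side of (4.11) is at most $98JV^0$. This proves the bound on the minimum and, by convexity of $F$, the bound on $F(\bar x^K)$. Furthermore,

$$\Gamma_KH^{1/2}(A\bar x^K-b)=\sum_{k<K}\alpha_kr^k=\eta^0-\eta^K,$$

and this vector has norm at most $(1+\sqrt{98J})\sqrt{V^0}\le11\sqrt{JV^0}$.

For $K\ge2^J$ we have $\Gamma_K\ge\lfloor K/2^J\rfloor T\ge\bar\alpha K/2$. Lemma 3.1 gives the last assertion. □

The same order holds for the objective error, because

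$$|\theta(\bar x^K)-\theta(x^*)|\le F(\bar x^K)+\|\lambda^*\|_{H^{-1}}\|A\bar x^K-b\|_H.$$

## 5. Comparison with other step size rules

We first describe a family of linear examples, of the kind used in [6] to show divergence. Take $\theta_i=0$, $\mathcal X_i=\mathbb R$, $b=0$, $H=I$ and $A_i=(\cos\vartheta_i,\sin\vartheta_i)^T$. The eigenvalues of $AA^T$ are $\frac12\big(m\pm|\sum_ie^{2\mathrm i\vartheta_i}|\big)$. So any $t\in(0,m]$ is an eigenvalue for suitable angles. Let $e$ be a corresponding unit eigenvector.

Here $\tilde x=x+A^T(\lambda-Ax)$. Hence iteration $k$ multiplies the vector $(e^TAx,\,e^T\lambda)^T$ by $I-\alpha_kM_t$, where

$$M_t=\begin{pmatrix}t&-t\\1-t&t\end{pmatrix},\qquad\operatorname{tr}M_t=2t,\qquad\det M_t=t.$$

This vector can have any initial value, and it vanishes at saddle points. Therefore, if a schedule of period $n$ converges on these examples from all starting points, then

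$$\prod_{k<n}(I-\alpha_kM_t)\ \text{ has spectral radius less than }1\text{ for all }t\in(0,m].\tag{5.1}$$

### 5.1. Constant and adaptive step sizes

Define the computable quantities

$$\varphi_k=\|d^k\|^2+\|s^k\|^2-\tfrac2m\langle s^k,Sd^k\rangle,\qquad\psi_k=\|d^k\|^2+\big(1-\tfrac2m\big)\|Sd^k\|^2+\|r^k\|^2.$$

If $\psi_k=0$, then $u^k$ is a saddle point and the iteration stops.

**Theorem 5.1.** *We have $\varphi_k\ge\hat\alpha\psi_k$. If $\delta\le\alpha_k\le(2-\delta)\varphi_k/\psi_k$ for a fixed $\delta>0$, then (1.2)–(1.3) converges to a saddle point. A constant step $\alpha$ gives convergence for all problems (1.1) with $m$ blocks and all starting points if and only if $0<\alpha<2\hat\alpha$.*

*Proof.* Put $\omega=1-\hat\alpha$, so that $1/m=1-\omega^2$. Expanding with $r^k=s^k-Sd^k$ gives

$$\varphi_k-\hat\alpha\psi_k=\omega\Big(\|d^k\|^2-\tfrac1m\|Sd^k\|^2+\|s^k-\hat\alpha Sd^k\|^2\Big)\ge0.$$

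For $\kappa=1-2/m$ we have $\psi_k=V_\kappa(g^k)$. By (2.4),

$$V_\kappa(v^{k+1})\le V_\kappa(v^k)-\alpha_k(2\varphi_k-\alpha_k\psi_k)\le V_\kappa(v^k)-\delta^2\hat\alpha\,V_\kappa(g^k).$$

Lemma 2.2 gives convergence. This includes every constant $\alpha\in(0,2\hat\alpha)$.

Conversely, $M_m$ has the eigenvalue $m+\sqrt{m^2-m}=1/\hat\alpha$. So (5.1) requires $|1-\alpha/\hat\alpha|<1$. □

For $m=2$ and $m=3$ the exact thresholds are about $0.586$ and $0.367$. The bounds of [6] are about $0.367$ and $0.268$.

In our notation, the rule of [5] is

$$\alpha_k=\gamma\,\frac{\|d^k\|^2+\|s^k\|^2}{(m+1)\|d^k\|^2+\|r^k\|^2},\qquad0<\gamma<2.\tag{5.2}$$

The next result shows that the gain in Theorem 4.1 cannot be obtained by a sharper analysis of this rule or of constant steps.

**Proposition 5.1.** *For every $K\ge m$ there are a problem (1.1), a saddle point and a starting point with $V^0=2$ that have the following property. Under (5.2), or any constant step in $(0,2\hat\alpha)$, every convex combination $x$ of $\tilde x^0,\dots,\tilde x^{K-1}$ satisfies $F(x)\ge m/(8K)$.*

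*Proof.* Use scalar variables, $A_i=H=1$, $b=0$ and $\epsilon=m/(8K)$. For $i=1,2$ let $\theta_i=\epsilon|\cdot|$ and $\mathcal X_i=\mathbb R$. For $i\ge3$ let $\theta_i=0$ and $\mathcal X_i=\{0\}$. Take $u^*=0$, $x^0=(1,-1,0,\dots,0)$ and $\lambda^0=0$.

By symmetry, $x^k=(t_k,-t_k,0,\dots,0)$ and $\lambda^k=0$. As long as $t_k>\epsilon$, we have $\tilde x_1^k=-\tilde x_2^k=t_k-\epsilon$ and $s^k=r^k=0$. Rule (5.2) then gives $\alpha_k=\gamma/(m+1)$.

Both kinds of steps are thus at most $2/m$. By induction, $t_k\ge1-2K\epsilon/m=3/4$ for $k\le K$. Hence $\tilde x_1^k\ge1/2$ for $k<K$, and $F(x)\ge\epsilon$. □

### 5.2. The limit of periodic step sizes

We use Markov's inequality [10]: a real polynomial $P$ of degree at most $n$ satisfies

$$\max_{[0,m]}|P'|\le\frac{2n^2}m\max_{[0,m]}|P|.$$

The Chebyshev steps in part (b) below go back to Young [13].

**Theorem 5.2.** *(a) If a periodic schedule gives convergence to a saddle point from every starting point for all problems (1.1) with $m$ blocks, then its mean is at most $2/\sqrt m$. This remains true if convergence is required only for quadratic $\theta_i$ and $\mathcal X_i=\mathbb R^{n_i}$.*

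*(b) Let $n=\lfloor\sqrt{m/2}\rfloor$, and repeat the $n+1$ steps*

$$\alpha_0=\frac1{2m},\qquad\alpha_k=\frac1{2m\sin^2\frac{(2k-1)\pi}{4n}}\quad(1\le k\le n).$$

*Their mean is at least $1/(4\sqrt m)$. If all $\theta_i$ are convex quadratics and $\mathcal X_i=\mathbb R^{n_i}$, then $u^k$ converges to a saddle point.*

*Proof.* (a) Let $n$ be the period, and put $\Gamma=\sum_{k<n}\alpha_k$ and $\Theta=\sum_{k<n}\alpha_k^2$. The determinant of the matrix in (5.1) is $\prod_k\big(1-t(2\alpha_k-\alpha_k^2)\big)$, and it is at most $1$. Letting $t\downarrow0$ gives $\Theta\le2\Gamma$.

The trace $P(t)$ of that matrix is a polynomial of degree at most $n$, and $|P|\le2$ on $[0,m]$. We have $\operatorname{tr}M_t^2=4t^2-2t$ and $\operatorname{tr}M_t^j=O(t^2)$ for $j\ge3$. Thus

$$-P'(0)=2\Gamma+\Gamma^2-\Theta\ge\Gamma^2.$$

Markov's inequality gives $\Gamma^2\le4n^2/m$.

(b) Let $C_n$ be the Chebyshev polynomial of the first kind. The steps satisfy

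$$P(\zeta):=\prod_{k=0}^n(1-\alpha_k\zeta)=\Big(1-\frac\zeta{2m}\Big)C_n\Big(1-\frac\zeta m\Big).$$

Their sum is $-P'(0)=(n^2+\frac12)/m$. Since $m<2(n+1)^2$ and $n^2+\frac12\ge\frac38(n+1)^2$, the mean is at least $1/(4\sqrt m)$. Also $\sin\frac\pi{4n}>\frac1{2n}$, so every step lies in $(0,1)$.

For these problems $g=Gv$ for a linear map $G$, and $\ker G$ represents the saddle points. By Theorem 5.1, $I-\alpha G$ has bounded powers for all $\alpha\in(0,2\hat\alpha)$. Hence the eigenvalue $0$, if present, is semisimple, and the real eigenvalues lie in $[0,1/\hat\alpha]\subset[0,2m)$. So $|P(\zeta)|<1$ at every nonzero real eigenvalue.

For two points $v,v'$, with the associated quantities of Section 2.2,

$$[Gv,v']=\langle s,s'\rangle+\langle\pi',\tilde y\rangle+\langle d,d'\rangle-\langle d,y'\rangle-\langle d',y\rangle.$$

Stationarity in (1.2) gives $\langle\pi',\tilde y\rangle=(\tilde x-x^*)^T\nabla^2\theta\,(\tilde x'-x^*)$. Hence $G$ is symmetric for $[\cdot,\cdot]$.

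Extend the forms to Hermitian forms, and let $Gv=\zeta v$ with $v\ne0$ and $\zeta$ nonreal. Symmetry forces $[v,v]=0$, that is, $V(v)=2\|y\|^2$. Apply (2.4) with $\kappa=1$ to the real and imaginary parts of $v$ and add. This gives $\operatorname{Re}\zeta\cdot V(v)\ge|\zeta|^2\|y\|^2$, so $2\operatorname{Re}\zeta\ge|\zeta|^2$. For $0<\alpha<1$ it follows that

$$|1-\alpha\zeta|^2\le1-\alpha(1-\alpha)|\zeta|^2<1.$$

Thus $|P(\zeta)|<1$ at these eigenvalues as well.

The powers of $P(G)$ therefore converge to a projection onto $\ker G$. Each factor $I-\alpha_kG$ fixes $\ker G$, so the whole sequence converges. □

## 6. Conclusions

Order $1/m$ is an exact limit for constant steps in the parallel splitting method of [5], but it is not a limit of the iteration itself. For general convex problems, periodic steps replace the factor $m$ in the error bound by $m^{\sigma}(\log m)^{2-\sigma}$, with the subproblems unchanged.

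For quadratic programs without set constraints, the best mean periodic step has order exactly $m^{-1/2}$. For general convex problems we have not determined the best order. Up to a logarithmic factor, it lies between $m^{-\sigma}$ and $m^{-1/2}$. The silver exponent is optimal for gradient descent with predetermined steps [8, 12], which suggests that $\sigma$ is also the correct exponent here. We leave this question open.
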